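# Half the Level: Stochastic Dominance Tests and CDF Bands That Are Valid under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

What does it cost to compare two distributions without assuming i.i.d. data? For an arbitrary random sequence, the natural target is the running average of the conditional CDFs. We show that, asymptotically and on regular data, the cost is a factor of two in the significance level.

Take any convex statistic of the empirical CDF, such as the Kolmogorov–Smirnov statistic. Calibrate it by a Poisson bootstrap at about half the level, and add an explicit remainder computed from ranks. The result is valid in finite samples for every sequence, under continuous monitoring up to a fixed horizon. The remainder is asymptotically negligible on regular paths, which include almost all paths of i.i.d. and of stationary, geometrically β-mixing sequences.

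The factor two cannot be reduced for any nondegenerate statistic as the level tends to zero, nor at any level for a nondegenerate linear one. In particular, up to a remainder and at levels of at least $1/n$, the Dvoretzky–Kiefer–Wolfowitz–Massart inequality holds for arbitrary sequences with optimal constant 4 in place of 2. Without a horizon, the boundaries eventually attainable on regular paths are exactly those allowed for i.i.d. data by Chung's integral test. These results give anytime-valid tests of stochastic dominance whose validity needs no assumption on the data.

## 1 Introduction

Stochastic dominance (SD) is often tested on returns, user responses and performance records. Such data are rarely independent, and their distributions drift. Arnold, Choe, Scarsini and Tsetlin (2026) developed anytime-valid SD tests for i.i.d. pairs $(X_t,Y_t)$. Their tests remain valid if dominance holds conditionally in every round. They also formulated, without constructing a test for it, the larger *weak null* that dominance holds on average:

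$$\mathcal H_0^{\rm w}:\quad \sum_{s\le t}\mathbb P(X_s\le z\mid\mathcal F_{s-1})\le\sum_{s\le t}\mathbb P(Y_s\le z\mid\mathcal F_{s-1})\quad\text{for all }z\text{ and }t. \tag{1}$$

The underlying task is to compare the empirical CDF $\hat F_t$ with the average $\bar F_t$ of the conditional CDFs. For real i.i.d. data, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's constant gives $\|\hat F_n-\bar F_n\|_\infty\le\sqrt{\log(2/\alpha)/(2n)}$ with probability at least $1-\alpha$. For general sequences, even the Glivenko–Cantelli theorem fails (Rakhlin, Sridharan and Tewari, 2015). A band that is always valid must therefore be wide on some data sets.

How wide must it be on data that turn out to be well behaved? We prove that for every real sequence, $n\ge64$ and $\alpha\ge1/n$,

$$\mathbb P\left(\|\hat F_n-\bar F_n\|_\infty>\sqrt{\frac{\log(4/\alpha)}{2n}}+\mathrm{Rem}_n\right)\le\alpha. \tag{2}$$

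The remainder is computed from the ranks of the observations. It is at most $n^{-9/16+o(1)}$ on *regular* paths, meaning those whose empirical distribution settles down and whose observations do not crowd into earlier gaps (Definition 2). At $\alpha=0.05$, the leading term in (2) is 9% larger than in the DKW band.

More generally, we obtain bands and SD tests that are

(a) **Always valid:** Error is controlled in finite samples and under continuous monitoring, for every adapted sequence in $\mathbb R^d$ (Theorem 2).

(b) **Classical at half the level:** On regular paths, the critical value at level $\alpha$ is asymptotically at most the i.i.d. critical value at level $\alpha/2$. It adapts to the dependence between $X_t$ and $Y_t$ (Theorem 2).

(c) **Sharp:** No smaller factor works for a nondegenerate statistic as $\alpha\to0$, or at any $\alpha$ if the statistic is also linear (Theorem 3). The same obstruction applies to SD tests on finitely supported data (Proposition 2).

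(d) **Free in the long run:** Without a horizon, they eventually match the best i.i.d. boundaries on regular paths (Theorem 4).

The main tool is a comparison between an arbitrary sequence and a Poisson sample that loses only a factor close to two in probability (Theorem 1).

*Outline.* Section 2 gives background and related work. Section 3 proves the bounds and their optimality. Section 4 applies them to refuting and affirming SD, and Section 5 discusses limitations. Omitted proofs are in the Appendix.

## 2 Background and related work

### 2.1 Notation

By a *sequence* we mean random vectors $W_1,W_2,\ldots\in\mathbb R^d$ adapted to some filtration $(\mathcal F_t)$. Let $P_t$ be the conditional law of $W_t$ given $\mathcal F_{t-1}$. For $0\le a<t$, define the measures

$$N_{a,t}=\sum_{a<s\le t}\delta_{W_s},\qquad A_{a,t}=\sum_{a<s\le t}P_s,\qquad M_{a,t}=N_{a,t}-A_{a,t},\qquad \hat P_t=N_{0,t}/t.$$

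For $z\in[-\infty,\infty]^d$, let $O(z)=\{x\in\mathbb R^d:x\le z\}$, with inequalities read coordinatewise. We write

$$M_t(z)=M_{0,t}(O(z))=t\,(\hat F_t(z)-\bar F_t(z)).$$

A *box* is a product of intervals, and $\|\cdot\|$ is the supremum norm. Constants $C$ may change from line to line and may depend on $d$.

**Definition 1.** A *convex statistic* is a map $T(f)=\sup_k\int f\,d\mu_k$, where the $\mu_k$ are countably many signed measures on $[-\infty,\infty]^d$ of total variation at most one. It is *linear* if there is only one $\mu_k$.

Such a $T$ is subadditive and satisfies $|T(f)-T(f')|\le\|f-f'\|$. All functions we consider are right-continuous, so $\|\cdot\|$ itself is an example.

For a law $Q$, let $(\mathbb K_r)_{0\le r\le1}$ be the Kiefer process. This is the centered Gaussian process with covariance

$$(r\wedge r')\,[Q(O(z)\cap O(z'))-Q(O(z))Q(O(z'))].$$

Put $\mathbb G=\mathbb K_1$ and

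$$p_Q(c)=\mathbb P(T(\mathbb G)>c),\qquad p^*_Q(c)=\mathbb P\Big(\sup_{r\le1}T(\mathbb K_r)>c\Big),\qquad \sigma_Q^2=\sup_k\operatorname{Var}\int\mathbb G\,d\mu_k.$$

The i.i.d. critical value is $c_Q(\alpha)=\inf\{c\ge0:p_Q(c)<\alpha\}$. We call $T$ *nondegenerate* if $\sigma_Q>0$.

### 2.2 Preliminaries on empirical processes

We use the following published results. The first four concern i.i.d. samples.

**(F1)** (Massart, 1990.) If $d=1$, then $\mathbb P(\|M_k\|>x)\le2e^{-2x^2/k}$.

**(F2)** (Chung, 1949.) Let the data be uniform on $[0,1]$, and let $\lambda_t\uparrow\infty$. If $\sum_t\lambda_t^2t^{-1}e^{-2\lambda_t^2}=\infty$, then almost surely $\|M_t\|>\lambda_t\sqrt t$ infinitely often.

**(F3)** Boxes form a VC class, which has these consequences (van der Vaart and Wellner, 1996, Sections 2.8.3, 2.12 and 2.14; Boucheron, Bousquet and Lugosi, 2005, Section 5).

- $\mathbb E\|M_k\|\le C\sqrt k$, and $(M_{\lfloor rn\rfloor}/\sqrt n)_r$ converges weakly to $(\mathbb K_r)_r$.
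- For $t\ge2$, with probability at least $1-t^{-3}$, we have $|M_{0,k}(I)|\le C(\sqrt{kQ(I)\log t}+\log t)$ for all boxes $I$ and all $k\le t$.
- If $Q_n\to Q$ uniformly over boxes and $k_n\to\infty$, then $M_{k_n}/\sqrt{k_n}$ under $Q_n$ converges weakly to $\mathbb G$. It is asymptotically equicontinuous for the $L^2(Q)$ distance.

**(F4)** (Bousquet, 2002.) Let $Z=\sup_f\sum_{i\le k}f(W_i)$, over countably many centered functions with $|f|\le1$ and variance at most $\sigma^2$. Then
$$\mathbb P\big(Z>\mathbb EZ+\sqrt{2x(k\sigma^2+2\mathbb EZ)}+x/3\big)\le e^{-x}.$$

**(F5)** Let $\xi$ be the supremum of a countable, almost surely bounded, centered Gaussian family whose variances have supremum $\sigma^2>0$. Then $\log\mathbb P(\xi>c)\sim-c^2/(2\sigma^2)$ (Ledoux and Talagrand, 1991, Chapter 3). Moreover, $c\mapsto\Phi^{-1}(\mathbb P(\xi\le c))$ is concave (Ehrhard, 1983).

### 2.3 Related work on dependent data

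Classical SD tests assume i.i.d. data (Barrett and Donald, 2003) or stationarity and mixing (Linton, Maasoumi and Whang, 2005), and their validity is asymptotic. The sequential Kolmogorov–Smirnov (KS) procedures of Darling and Robbins (1968) and Howard and Ramdas (2022) require i.i.d. streams.

The closest work is by Mineiro and Howard (2023), who gave the first time-uniform bands for $\bar F_t$ under arbitrary dependence. Their width is of order $\sqrt{\log t/t}$ when the data are smooth relative to a fixed reference measure. They point out that it can be arbitrarily worse than DKW on i.i.d. data. Hultberg, Zachariah and Ribeiro (2026) also study this target. The preprint *Two histograms can match a full adaptive log* (2027) fixes brackets on an initial segment of the data in order to adapt uniformly over i.i.d. laws. To our knowledge, none of these works determines the optimal leading constant.

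Section 3.1 uses the same bracketing idea, together with a recursive splitting of time that Blanchard (2024) used for smoothed online learning. That section is preparatory.

For a scalar sum, Peng and Zhou (2020) showed that adaptively chosen variances can at most double a Gaussian tail in the limit. Completing a martingale to a Gaussian vector with independent noise is also a known device (see Eldan and Lehec, 2014). Theorem 1 carries out such a completion for counts in finite samples, using the soft local times of Popov and Teixeira (2015). Theorem 2 then replaces its unobservable hypothesis by a check on the data.

## 3 Bounds on the empirical CDF of an arbitrary sequence

### 3.1 Past observations as brackets

For $a\ge0$, let $\ell_a(z)_i$ be the largest of $W_{1,i},\dots,W_{a,i}$ that is at most $z_i$. Let $r_a(z)_i$ be the smallest that exceeds $z_i$. Use $-\infty$ and $+\infty$, respectively, if there is none. Then

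$$O_a^-(z):=\{x\le\ell_a(z)\}\ \subseteq\ O(z)\ \subseteq\ O_a^+(z):=\{x<r_a(z)\}.$$

These brackets start from $\emptyset$ and $\mathbb R^d$ and tighten as $a$ grows. They differ only inside the *gap*

$$G_a(z)=\bigcup_{i\le d}\{x:\ell_a(z)_i<x_i<r_a(z)_i\}.$$

Call a set *$a$-anchored* if it is the difference of two sets of the form $\{x\le v\}$ or $\{x<v\}$, where each $v_i$ lies in $\{\pm\infty,W_{1,i},\dots,W_{a,i}\}$. Fix $\delta\in(0,1)$ and put $L_t=\log(16(t+1)^{2d+4}/\delta)$.

**Lemma 1 (Anchored sets).** *For every sequence, with probability at least $1-\delta$, all $0\le a<t$ and all $a$-anchored sets $I$ satisfy*
$$|M_{a,t}(I)|\le2\sqrt{N_{a,t}(I)L_t}+6L_t.$$

*Proof.* Label an anchored set by its type and the indices of its anchors. There are at most $4(t+1)^{2d}$ labels, and each gives an $\mathcal F_a$-measurable set. For such a set, $\mathbb E\exp(\lambda M-\lambda^2A)\le1$ when $|\lambda|\le1$, because $e^\lambda-1-\lambda\le\lambda^2$.

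Apply Markov's inequality with a union bound over $t$, $a$, labels and $\lambda=\pm1/j$ for $j\le t$. Outside an event of probability $\sum_t\delta/(2t^2)\le\delta$,
$$|M|\le\min_{j\le t}(A/j+jL_t)\le2\sqrt{AL_t}+L_t.$$
This implies $\sqrt A\le\sqrt N+(1+\sqrt2)\sqrt{L_t}$. Substituting gives the claim. ∎

For a power of two $h$, let $[s]_h=h\lfloor(s-1)/h\rfloor$. Suppose the brackets are refreshed every $h$ rounds. The largest number of observations they leave undecided is at most

$$e_t(h)=\max_z\#\{s\le t:W_s\in G_{[s]_h}(z)\}.$$

With $h$ and $h'$ ranging over powers of two, define

$$\Gamma_t=\inf_h\Big\{e_t(h)+\frac{24tL_t}{h}+3\sum_{h\le h'<t}\sqrt{t\,e_t(2h')L_t/h'}\Big\}.$$

This statistic depends only on ranks, is nondecreasing in $t$, and is at most $t$. Call a sequence *$\kappa$-smooth* if, for each $i$, the $i$th marginal of every $P_t$ is at most $\kappa\omega_i$ for some fixed probability measure $\omega_i$. Neither $\kappa$ nor $\omega_i$ needs to be known.

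**Proposition 1 (A baseline band).**

(a) *On the event of Lemma 1, $\|M_t\|\le\Gamma_t$ for all $t$.*

(b) *If $(W_t)$ is stationary and ergodic, then $\Gamma_t=o(t)$ almost surely.*

(c) *If $(W_t)$ is $\kappa$-smooth and $t\ge2$, then $\Gamma_t\le C\sqrt{\kappa tL_t}\log t$ with probability at least $1-t^{-2}$.*

(d) *Let $d=1$ and $128\le\kappa\le n$. Suppose a statistic $B_n$ satisfies $\mathbb P(\|M_n\|>B_n)\le1/2$ for every sequence. Then $B_n\ge\sqrt{\kappa n}/C$ on some deterministic $\kappa$-smooth sequence.*

By part (d), a sharp constant is possible only on a restricted set of paths. Let $g(a,t)=\max_zN_{a,t}(G_a(z))$.

**Definition 2.** A path is *regular with limit $Q$* if
$$\sup_{I\text{ box}}|\hat P_t(I)-Q(I)|=O(t^{-2/5})\qquad\text{and}\qquad\max_{1\le a<t}a\,g(a,t)\le t^{1+o(1)}.$$

**Lemma 2.** *Let $(W_t)$ be stationary with marginal $Q$ and geometrically decaying β-mixing coefficients, for example i.i.d. Then almost every path is regular with limit $Q$.*

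Regularity concerns only the observed values. It will determine how narrow our bands are and will play no part in their validity.

### 3.2 Comparing an arbitrary sequence with a Poisson sample

Suppose the total conditional probability of each outcome stays within a budget. The idea is to spend the unused budget on independent observations, which completes the counts to a Poisson sample. The added noise is nearly symmetric. So about half the time it does not reduce a given convex function by much.

For $\nu\in[0,\infty)^J$, let $\Pi(\nu)$ be a vector of independent Poisson variables with means $\nu_j$.

**Theorem 1 (Poisson comparison).** *Let $\xi_1,\dots,\xi_n$ be adapted, with values in a finite set $J$ and conditional probability vectors $p_s$. Let $N_t$ be the vector of counts, and let $A_t=\sum_{s\le t}p_s$. Let $\psi:\mathbb R^J\to\mathbb R$ be convex and 1-Lipschitz for the $\ell_1$ norm. Fix $\nu\in(0,\infty)^J$, $\eta\in(0,1/4)$ and $c\in\mathbb R$, and put $\rho=8+(|J|n)^{1/4}/\sqrt\eta$. Then*

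$$\mathbb P\Big(\exists t\le n:\ A_{t,j}\le\nu_j-\sqrt{n/\eta}\ \ \forall j,\ \ \psi(N_t-A_t)>c+\rho\Big)\le\frac2{1-4\eta}\,\mathbb P\big(\psi(\Pi(\nu)-\nu)>c\big).$$

*Proof.* Let $\mathcal E_1,\dots,\mathcal E_n$ be independent standard exponentials, independent of $\mathcal F_n$, and put $U_t=\sum_{s\le t}\mathcal E_sp_s$. Define

$$H(k,x)=\mathbb P\big(\psi(k+\Pi(\nu-x)-\nu)>c\big)\ \text{ if }x\le\nu,\qquad H(k,x)=0\ \text{ otherwise}.$$

**Claim 1:** $H(N_t,U_t)$ is a supermartingale for $\mathcal F_t\vee\sigma(\mathcal E_1,\dots,\mathcal E_t)$.

Fix $k$, $x\le\nu$ and a probability vector $p$. Let $r^*$ be the largest $r$ with $x+rp\le\nu$, and let $\mathbf e_j$ be the $j$th unit vector. Differentiating a Poisson expectation in its mean gives, for $0<r<r^*$,

$$\frac d{dr}\big[e^{-r}H(k,x+rp)\big]=-e^{-r}\sum_jp_jH(k+\mathbf e_j,x+rp).$$

Integrate over $[0,r^*]$, and note that $H$ vanishes beyond $r^*$. This yields

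$$\int_0^\infty e^{-r}\sum_jp_jH(k+\mathbf e_j,x+rp)\,dr\le H(k,x).$$

If $x\not\le\nu$, both sides are zero. Claim 1 follows.

Let $\Omega_0$ be the event in the theorem. Let $\tau$ be the first time it occurs, with $\tau=n$ outside $\Omega_0$.

**Claim 2:** On $\Omega_0$, we have $\mathbb E[H(N_\tau,U_\tau)\mid\mathcal F_n]\ge1/2-2\eta$.

Condition on $\mathcal F_n$ and drop the subscript $\tau$. Let $\gamma$ be a subgradient of $\psi$ at $N-A$, so that $|\gamma_j|\le1$. Realize $\Pi$ through compensated unit-rate Poisson processes $\pi_j$, independent of each other and of everything else. On $\{U\le\nu\}$, convexity gives

$$\psi(N+\Pi(\nu-U)-\nu)\ge\psi(N-A)+\zeta+\zeta',$$

where

$$\zeta=\sum_{s\le\tau}(\gamma\cdot p_s)(1-\mathcal E_s)+\sum_j\gamma_j\pi_j(\nu_j-A_j),\qquad
\zeta'=\sum_j\gamma_j\big[\pi_j((\nu_j-U_j)_+)-\pi_j(\nu_j-A_j)\big].$$

Each $U_j$ has mean $A_j$ and variance at most $A_j$, and $\sum_jA_j\le n$. Chebyshev's inequality therefore gives $\mathbb P(U\not\le\nu)\le\eta$. Also,

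$$\mathbb E\zeta'^2\le\sum_j\mathbb E|U_j-A_j|\le\sum_j\sqrt{A_j}\le\sqrt{|J|n},$$

so $\mathbb P(|\zeta'|>\rho-8)\le\eta$.

It remains to show that $\mathbb P(\zeta\ge-8)\ge1/2$. The variable $\zeta$ is a sum of independent centered terms. Call its variance $\sigma^2$. If $\sigma\le8$, Cantelli's inequality suffices.

If $\sigma>8$, split each Poisson term into many equal parts, so that the ratio of third absolute moment to variance of each unscaled part approaches one. Since $\mathbb E|1-\mathcal E_s|^3=12/e-2<2.5$, the third absolute moments sum to at most $2.5\sigma^2$. The Berry–Esseen theorem, whose constant is below one, gives

$$\mathbb P(\zeta\ge-8)\ge\Phi(8/\sigma)-2.5/\sigma\ge\tfrac12+(0.34\cdot8-2.5)/\sigma\ge\tfrac12.$$

This proves Claim 2. By optional stopping, $(1/2-2\eta)\mathbb P(\Omega_0)\le H(0,0)$, which is the theorem. ∎

### 3.3 The bootstrap at half the level

We now estimate the budget from a short pilot sample. Fix a horizon $n\ge64$ and set

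$$m=\max\{8,\lceil n^{1/(4d+4)}\rceil\},\qquad b=\lceil n/m\rceil,\qquad\delta=n^{-2}.$$

*The grid.* In each coordinate, take the order statistics of ranks $\lceil ib/m\rceil$, $1\le i<m$, among the first $b$ observations. They divide the line into grid points and open intervals. Each open interval has pilot frequency at most $1/m$. Products of these pieces form a partition $J$ of $\mathbb R^d$ into at most $(2m)^d$ cells.

Let $q(z)$ round each coordinate of $z$ down to a grid point, or to $-\infty$ if there is none. Put $\phi_j(z)=\mathbf 1\{\text{cell }j\subseteq O(q(z))\}$.

*The bootstrap.* Define

$$\nu_j=n\hat P_b(j)+3n^{3/4},\qquad\bar\phi=\frac{\sum_j\nu_j\phi_j}{\sum_j\nu_j},\qquad Z=T\Big(\sum_j\Pi(\nu)_j\,(\phi_j-\bar\phi)\Big).$$

*The remainder.* Call a time $t\in(b,n]$ *balanced* if $N_{b,t}(j)\le n\hat P_b(j)+n^{3/4}$ for every cell $j$. Put

$$v=d\big(n/m+(2m)^{d-1}n^{3/4}\big),\qquad \rho_n=2\sqrt{vL_n}+6L_n+8+\sqrt m\,((2m)^dn)^{1/4},$$

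and define

$$R_{n,t}=\begin{cases}\Gamma_b+g(b,t)+\rho_n&\text{if }t\text{ is balanced},\\ \Gamma_t&\text{otherwise.}\end{cases}$$

The remainder depends only on the ranks of the first $t$ observations. It depends neither on $T$ nor on the level. Finally, let $\varepsilon_n=n^{-2}+(2m)^de^{-2\sqrt n}$.

**Theorem 2 (Halving the level).** *Let $T$ be a convex statistic.*

(a) *For every sequence, every $n\ge64$ and every $\mathcal F_b$-measurable $c\ge0$,*
$$\mathbb P\big(\exists t\le n:T(M_t)>c+R_{n,t}\big)\le\frac2{1-4/m}\,\mathbb P(Z>c)+\varepsilon_n.$$

(b) *On every regular path with limit $Q$, we have $\max_{t\le n}R_{n,t}\le n^{1/2-1/(8d+8)+o(1)}$. Moreover, the law of $Z/\sqrt n$ given the pilot sample converges weakly to that of $T(\mathbb G)$.*

*Proof of (a).* We work on the event of Lemma 1 and on the event that

$$A_{b,t}(j)\le N_{b,t}(j)+n^{3/4}\quad\text{for all }j\text{ and all }b<t\le n.$$

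By the maximal Azuma–Hoeffding inequality, the probability that either event fails is at most $\varepsilon_n$. At times that are not balanced, Proposition 1(a) gives $T(M_t)\le R_{n,t}$.

Let $t$ be balanced. Put $M^\circ(z)=M_{b,t}(O(q(z)))$ and $I(z)=O(z)\setminus O(q(z))$. Then

$$T(M_t)\le\Gamma_b+T(M^\circ)+\sup_z|M_{b,t}(I(z))|.$$

The set $I(z)$ lies between the $b$-anchored sets $O_b^\pm(z)\setminus O(q(z))$, whose counts differ by at most $g(b,t)$. The larger set is covered by $d$ slabs, each lying over one open grid interval. Its count is therefore at most $v$, by balance. Lemma 1 now gives

$$\sup_z|M_{b,t}(I(z))|\le g(b,t)+2\sqrt{vL_n}+6L_n.$$

Next, let $\psi(x)=T(\sum_jx_j(\phi_j-\bar\phi))$. This function is convex and 1-Lipschitz for the $\ell_1$ norm. Since $\sum_jM_{b,t}(j)=0$, its value at $(M_{b,t}(j))_j$ is $T(M^\circ)$. By the definition of $\bar\phi$, its value at $\Pi(\nu)-\nu$ is $Z$.

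Balance and $m\le\sqrt n$ give $A_{b,t}(j)\le\nu_j-n^{3/4}\le\nu_j-\sqrt{nm}$. Apply Theorem 1 conditionally on $\mathcal F_b$, with $\eta=1/m$, to the cells visited after time $b$. ∎

For $\alpha>\varepsilon_n$, let $\hat c_n(\alpha)$ be the smallest $c\ge0$ with

$$\mathbb P(Z>c\mid\mathcal F_b)\le\tfrac12(1-4/m)(\alpha-\varepsilon_n),$$

and put $B_{n,t}(\alpha)=\hat c_n(\alpha)+R_{n,t}$. Theorem 2 says that

$$\mathbb P(\exists t\le n:T(M_t)>B_{n,t}(\alpha))\le\alpha\quad\text{for every sequence}, \tag{3}$$

and that, on regular paths,

$$\limsup_{n\to\infty}\ \max_{t\le n}B_{n,t}(\alpha)/\sqrt n\le c_Q(\alpha/2).$$

**Corollary 1 (DKW for arbitrary sequences).** *Let $d=1$. There is an absolute constant $C$ such that, for every sequence, $n\ge64$ and $\alpha\in[1/n,1)$,*
$$\mathbb P\Big(\exists t\le n:\|M_t\|>\sqrt{\tfrac n2\log\tfrac4\alpha}+R_{n,t}+Cn^{2/5}\Big)\le\alpha.$$

*Proof.* Let $n'=\sum_j\nu_j+n^{3/4}=n(1+O(n^{-1/8}))$. The total Poisson count exceeds $n'$ with probability at most $e^{-\sqrt n/C}$. Given that count, (F1) applies to $Z$. Hence
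$$\mathbb P(Z>x\mid\mathcal F_b)\le2e^{-2x^2/n'}+e^{-\sqrt n/C}.$$
For large $n$, this gives $\hat c_n(\alpha)\le\sqrt{(n/2)\log(4/\alpha)}+O(n^{3/8}\sqrt{\log n})$, uniformly in $\alpha\ge1/n$. Now use (3). Since $\|M_t\|\le n$, enlarging $C$ covers the remaining $n$. ∎

### 3.4 The factor two is necessary

The lower bound needs validity at only a single sample size, and narrowness only under a single i.i.d. law.

**Theorem 3 (Optimality).** *Let $T$ be a convex statistic with $\sigma_Q>0$.*

(a) *Suppose statistics $B_n=B_n(W_1,\dots,W_n)$ satisfy $\mathbb P(T(M_n)>B_n)\le\alpha$ for every sequence. If $B_n\le(c+o_P(1))\sqrt n$ under i.i.d. sampling from $Q$, where $c\ge0$, then $p_Q^*(c)\le\alpha$.*

(b) *$p_Q^*(c)/p_Q(c)\to2$ as $c\to\infty$. If $T$ is linear, the ratio equals 2 for every $c\ge0$.*

*Proof of (a).* Fix $c'>c$, and let $(V_t)$ and $(V_t')$ be independent i.i.d. samples from $Q$. Let $\tau$ be the first time at which $T$, applied to the CDF of $\sum_{s\le t}(\delta_{V_s}-Q)$, exceeds $c'\sqrt n$. Set $W_t=V_t$ for $t\le\tau$ and $W_t=V_t'$ afterwards.

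Given $V'$, this is a sequence whose conditional laws are point masses after $\tau$. Thus $M_n=M_\tau$ on $\{\tau\le n\}$. Applying validity for each value of $V'$ and averaging gives
$$\mathbb P(\tau\le n,\ B_n\le c'\sqrt n)\le\alpha.$$
Unconditionally, $(W_t)$ is i.i.d. from $Q$, so $\mathbb P(B_n\le c'\sqrt n)\to1$. By (F3), $p_Q^*(c')\le\liminf_n\mathbb P(\tau\le n)\le\alpha$. Let $c'\downarrow c$. ∎

Thus, for any $\theta<2$, the critical value $c_Q(\alpha/\theta)$ is unattainable once $\alpha$ is small. For the supremum norm and uniform data, $p_Q(c)\sim2e^{-2c^2}$. So the constant 4 in Corollary 1 cannot be lowered, whatever remainder is used, as long as that remainder is $o_P(\sqrt n)$ on such data.

**Remark 1.** The quantity $p^*_Q(c)$ is also the limiting error from monitoring i.i.d. data against the boundary $c\sqrt n$. An analyst who already monitors in this way at a small level therefore gives up asymptotically almost nothing by dropping the i.i.d. assumption.

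### 3.5 Monitoring without a horizon

Call statistics $B_t=B_t(W_1,\dots,W_t)$ a *universal boundary* if $\mathbb P(\exists t\ge1:T(M_t)>B_t)\le\alpha$ for every sequence.

**Theorem 4 (The i.i.d. boundaries are attainable).** *Fix $\alpha\in(0,1)$.*

(a) *Let $d=1$, $T=\|\cdot\|$ and $0<\lambda_t\uparrow\infty$. There is a universal boundary with $B_t\le\lambda_t\sqrt t$ eventually on every regular path if and only if*
$$\sum_t\frac{\lambda_t^2}{t}e^{-2\lambda_t^2}<\infty.$$
*If the series diverges, no such boundary is valid even for i.i.d. uniform data.*

(b) *For every $d$ and every convex statistic, there is a universal boundary with*
$$\limsup_{t\to\infty}\frac{B_t}{\sqrt{2t\log\log t}}\le\sigma_Q$$
*on every regular path with limit $Q$. No boundary that is valid for i.i.d. data from $Q$ has a smaller upper limit almost surely.*

*Both boundaries can be taken to be at most $\Gamma_t$, computed with $\delta=\alpha/2$.*

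## 4 Anytime-valid SD testing under the weak null

### 4.1 Testing for an upside

Let $W_t=(X_t,Y_t)$, and write $\Delta f(z)=f(z,\infty)-f(\infty,z)$. The weak null (1) says that $\Delta\bar F_t\le0$ for all $t$. An *SD statistic* is $T(f)=T_0(\Delta f)/2$, where $T_0$ is a convex statistic in one variable. The division only normalizes the total variation. There are three main examples.

- The one-sided KS statistic is $T_0(f)=\sup_zf(z)$.
- The root of the one-sided Cramér–von Mises statistic is $T_0(f)=\|f_+\|_{L^2(\omega)}$, for a probability measure $\omega$.
- For $k$th-order SD on $[0,1]$ with $k\ge2$, take the supremum over probability densities proportional to $(z-x)^{k-2}$ on $[0,z\wedge1]$, for rational $z>0$.

In each case, the corresponding dominance of the averaged laws implies $T(\bar F_t)\le0$.

**Corollary 2 (SD tests for arbitrary sequences).** *Let $B_t$ be the boundary in (3), used up to time $n$, or the boundary of Theorem 4(b). Reject at time $t$ if $tT(\hat F_t)>B_t$. For every sequence,*
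$$\mathbb P\big(\exists t:\text{the test rejects at }t\text{ and }T(\bar F_t)\le0\big)\le\alpha.$$
*With the second boundary, rejection occurs almost surely in each of these cases:*

(i) *The sequence is stationary and ergodic, and its marginal CDF $F$ has $T(F)>0$.*

(ii) *The sequence is $\kappa$-smooth, and $T(\bar F_t)\ge C\sqrt{\kappa/t}\,(\log t)^{3/2}$ infinitely often, for a large enough absolute constant $C$.*

*Proof.* Validity follows from $tT(\hat F_t)\le T(M_t)+tT(\bar F_t)$. In case (i), $T(\hat F_t)\to T(F)$ and $B_t\le\Gamma_t=o(t)$.

In case (ii), apply Proposition 1(a) and (c) along a sequence $\delta\downarrow0$, together with Borel–Cantelli. Almost surely, both $\|M_t\|$ and $B_t$ are eventually at most an absolute multiple of $\sqrt{\kappa t}(\log t)^{3/2}$. Now use $tT(\hat F_t)\ge tT(\bar F_t)-\|M_t\|$. ∎

This guarantee is stronger than validity under (1), because a rejection certifies an upside at the moment it occurs. Theorem 3 concerns confidence bounds. The next result shows that the factor two is also needed for tests of (1).

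**Proposition 2.** *Let $\mathcal Z\subset\mathbb R$ be finite with at least two points. Let $Q$ have equal marginals and support $\mathcal Z^2$, let $T$ be an SD statistic, and let $c>0$. Suppose tests $\varphi_n$ have level $\alpha$ under $\mathcal H_0^{\rm w}$ and reject whenever the classical test does, in the sense that*
$$Q^n\big(\sqrt n\,T(\hat F_n)>c,\ \varphi_n=0\big)\to0.$$
*Then $p^*_Q(c)\le\alpha$.*

For binary outcomes and the KS statistic, $p_Q^*(c)=2p_Q(c)$ at every $c>0$.

### 4.2 Growth rates

Arnold et al. measure power by the growth rate of an e-process, that is, a nonnegative process whose expectation under the null is at most one at every stopping time. We record that the weak null costs nothing on this scale against i.i.d. alternatives. The proof uses the numeraire argument of Larsson, Ramdas and Ruf (2025). For optimal growth under general i.i.d. nulls, see Ram and Ramdas (2026).

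For nondecreasing $u:\mathbb R\to[0,1]$, put $V_u(x,y)=1+u(y)-u(x)$, and let $K(Q)=\sup_u\mathbb E_Q\log V_u$. Let $u_1,u_2,\dots$ enumerate the finite sums $\sum_ia_i\mathbf 1_{(z_i,\infty)}$ with rational $z_i$, rational $a_i\ge0$ and $\sum_ia_i<1$.

**Proposition 3.** *The process $E_t=\sum_j2^{-j}\prod_{s\le t}V_{u_j}(X_s,Y_s)$ is an e-process for $\mathcal H_0^{\rm w}$. Under i.i.d. sampling from any $Q$, we have $t^{-1}\log E_t\to K(Q)$ almost surely. No e-process for the i.i.d. first-order SD null on $\mathbb R^2$ grows at a larger rate.*

### 4.3 Affirming relaxed SD

With the KS statistic, Theorem 4(b) gives the lower band $\Delta\bar F_t\ge\Delta\hat F_t-2B_t/t$. Any property preserved by increasing the CDF difference can be affirmed as soon as this lower band has it. The probability of ever making a false affirmation is at most $\alpha$, for every sequence.

This covers SD restricted to a range. It also covers the $\epsilon$-almost SD of Leshno and Levy (2002) on $[0,1]$, which asks that the CDF difference $f$ satisfy $\int_0^1[\epsilon f_+-(1-\epsilon)f_-]\ge0$. If the data are stationary and ergodic and their marginals satisfy this inequality strictly, affirmation occurs almost surely, since $B_t=o(t)$. We make no optimality claim for this procedure.

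## 5 Discussion

The cost of dropping the i.i.d. assumption depends on the scale. At the scale $\sqrt n$ and on regular paths, it is a factor of two in the level. There is no asymptotic cost at the iterated-logarithm scale on those paths, and none in growth rate against i.i.d. alternatives.

Three limitations remain. First, the remainder decays slowly. The bounds are valid at every stated sample size, but the optimal constant is asymptotic, and we do not claim that the present tuning is competitive in moderate samples.

Second, for a nonlinear statistic at a fixed level, we locate the best critical value only between the solution of $p_Q^*(c)=\alpha$ and $c_Q(\alpha/2)$.

Third, the target is the average of the conditional laws of the observed rounds. Conclusions about future rounds, or finite-sample conclusions about a stationary marginal, need further assumptions.

## Appendix A: Omitted proofs

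### A.1 Proof of Proposition 1

**(a)** Fix $z$ and $h<t$; the case $h\ge t$ is trivial. Bracketing gives

$$\sum_{s\le t}(\delta_{W_s}-P_s)(O^+_{[s]_h})-e_t(h)\ \le\ M_t(z)\ \le\ \sum_{s\le t}(\delta_{W_s}-P_s)(O^-_{[s]_h})+e_t(h).$$

The set $O^-_{[s]_h}$ is the disjoint union of the sets $O^-_{[s]_{h'}}\setminus O^-_{[s]_{2h'}}$ over $h\le h'<t$. On each time block of length $h'$, this difference is constant, anchored at the start of the block, and contained in $G_{[s]_{2h'}}(z)$.

There are at most $2t/h'$ blocks, and their counts total at most $e_t(2h')$. By Lemma 1 and Cauchy–Schwarz, level $h'$ contributes at most

$$2\sqrt{2t\,e_t(2h')L_t/h'}+12tL_t/h'.$$

Summing over $h'$ proves the upper bound. For the lower bound, decompose the complement of $O^+_{[s]_h}$ into the sets $O^+_{[s]_{2h'}}\setminus O^+_{[s]_{h'}}$ and argue in the same way.

**(b)** By the ergodic theorem, the empirical marginals converge uniformly over intervals. So for each $\epsilon>0$ there is almost surely an $a$ such that every coordinate interval missed by the first $a$ observations has mass at most $\epsilon$. For $h\ge a$, this gives $e_t(h)\le h+d(\epsilon+o(1))t$. Take $h\asymp\sqrt t$, and use $e_t(2h')\le t$ in the remaining terms. Then $\limsup\Gamma_t/t\le d\epsilon$.

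**(c)** We may assume $\kappa\le t$. Fix a coordinate with base measure $\omega$, and count observations in that coordinate. Divide the line into $O(\kappa t)$ pieces, each a point or an interval of $\omega$-mass at most $1/(\kappa t)$.

Apply $\mathbb E e^{N-2A}\le1$ to all unions of consecutive pieces and all time windows. A union bound shows that, with probability at least $1-t^{-2}/d$,

$$N_{a,a'}(I)\le2\kappa(a'-a)\,\omega(I)+C\log t\quad\text{for all intervals }I\text{ and all }a<a'\le t.$$

Consider a block $(a,a']$ and a threshold in this coordinate. An observation from the block that falls in the gap at time $a$ lies outside the gap at time $a'$. The difference of these gaps consists of at most two intervals. For a fixed threshold, these differences are disjoint across blocks. Summing over blocks and coordinates gives

$$e_t(h)\le C(\kappa h+\lceil t/h\rceil\log t).$$

Choose $h\asymp\sqrt{tL_t/\kappa}$. Then $e_t(h')\le C\kappa h'$ for all $h'\ge h$. Each of the $O(\log t)$ terms in $\Gamma_t$ is therefore at most $C\sqrt{\kappa tL_t}$.

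**(d)** Use $k=\lfloor\kappa/2\rfloor$ stages of $h=\lfloor n/k\rfloor$ rounds, and maintain an open interval. In each stage, choose $x<x'$ in the interval and sample uniformly from $\{x,x'\}$. If $x$ appears more than $h/2$ times, replace the interval by $(x,x')$. Otherwise keep the part to the right of $x'$. Fill any leftover rounds by repeating $W_1$.

For $z$ in the final interval, $M_n(z)$ is a sum of $k$ independent copies of $(\mathrm{Bin}(h,1/2)-h/2)_+$. Each has second moment $h/8$, and mean at least $\sqrt{h/32}$ by Khintchine's inequality. Chebyshev's inequality gives $M_n(z)\ge k\sqrt{h/128}$ with probability at least $1-16/k\ge3/4$.

Hence $B_n\ge k\sqrt{h/128}$ on some path. That path takes at most $\kappa$ values. As a deterministic sequence, it is $\kappa$-smooth relative to the uniform law on those values. ∎

### A.2 Proof of Lemma 2

Here constants may depend on the mixing rate. Fix $t$, and choose $k=O(\log t)$ with $t\beta(k)\le t^{-2}$. Up to time $t$, the observations in each residue class modulo $k$ are within total variation $(t/k)\beta(k)$ of an i.i.d. sample.

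Apply the second part of (F3) to each class and add the bounds. With probability $1-O(t^{-2})$,

$$|N_{0,a}(I)-aQ(I)|\le C\big(\sqrt{aQ(I)}\log t+\log^2t\big)\quad\text{for all boxes }I\text{ and all }a\le t.$$

By Borel–Cantelli, this holds almost surely for all large $t$. Taking $a=t$ gives the first condition of Definition 2.

A slab that is empty at time $a$ must satisfy $aQ(I)\le C\log^2t$. It therefore contains at most $C(t/a)\log^2t$ observations at time $t$. This gives the second condition. ∎

### A.3 Proof of Theorem 2(b)

Every cell is a box, and $b\ge n^{7/8}/C$. Regularity therefore gives

$$N_{b,t}(j)\le n\hat P_n(j)\le n\hat P_b(j)+O(n^{13/20}).$$

So for large $n$, every $t\in(b,n]$ is balanced.

Gaps shrink over time, so $e_b(h)\le h+b^{1+o(1)}/h$ uniformly in $h$. Taking $h\asymp\sqrt b$ gives $\Gamma_t\le\Gamma_b\le\sqrt b\,n^{o(1)}$ for $t\le b$. Also, $g(b,t)\le g(b,n)\le m\,n^{o(1)}$. Since $m^{d+1}\asymp n^{1/4}$, we have $\rho_n=O(\sqrt{n\log n/m})$. Together these prove the bound on $R_{n,t}$.

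For the bootstrap, choose a point $x_j$ in each cell. Let $Q_n$ be the normalization of $n\hat P_b+3n^{3/4}\sum_j\delta_{x_j}$. The added mass is $O(n/m)$, so $Q_n\to Q$ uniformly over boxes.

Given its total $k$, the vector $\Pi(\nu)$ has the law of the cell counts of $k$ independent draws from $Q_n$. Moreover, $k/n\to1$ in probability. Thus $Z=T(M_k^*\circ q)$, where $M_k^*$ is the centered count process of those draws.

Finally, $\sup_zQ(O(z)\setminus O(q(z)))\le d/m+o(1)$. The last part of (F3) shows that $(M_k^*\circ q)/\sqrt n$ converges weakly to $\mathbb G$. Since $T$ is continuous, the claim follows. ∎

### A.4 Proof of Theorem 3(b)

Lévy's inequality gives $p_Q^*\le2p_Q$. For linear $T$ and $c\ge0$, the reflection principle gives equality.

In general, write $\sigma=\sigma_Q$ and $\xi=T(\mathbb G)$. By (F5), the function $\chi(c)=\Phi^{-1}(1-p_Q(c))$ is concave, and $\chi(c)/c\to1/\sigma$. Its slopes therefore tend to $1/\sigma$. The Gaussian tail expansion then gives

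$$\frac{p_Q(c-y/c)}{p_Q(c)}\to e^{y/\sigma^2}\quad\text{for each }y\ge0. \tag{4}$$

Fix $0<s<\sigma$ and $y_0>0$. Let $k^*$ be the first index with $\int\mathbb G\,d\mu_{k^*}>\xi-c^{-2}$, and let $\sigma_*^2$ be the variance attached to that index. Apply (F5) to the indices with variance at most $s^2$. This gives

$$\mathbb P(\xi\ge c-y_0/c,\ \sigma_*\le s)=o(p_Q(c)).$$

The process $\mathbb K_r-r\mathbb G$ is independent of $\mathbb G$. So, given $\mathbb G$, the path $r\mapsto\int\mathbb K_r\,d\mu_{k^*}$ is a Brownian bridge with variance parameter $\sigma_*^2$. It starts at zero and ends above $\xi-c^{-2}$.

Suppose $\xi=c-y/c$ with $y\ge0$, and $\sigma_*>s$. By the crossing formula for a Brownian bridge, this path exceeds $c$ with probability at least $\exp(-2(y+1/c)/s^2)$. Add the event $\{\xi>c\}$ and use (4):

$$\liminf_{c\to\infty}\frac{p_Q^*(c)}{p_Q(c)}\ge1+\int_0^{y_0}\sigma^{-2}e^{y/\sigma^2-2y/s^2}\,dy.$$

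As $s\uparrow\sigma$ and $y_0\to\infty$, the right side tends to 2. ∎

### A.5 Proof of Theorem 4

Both boundaries use increasing horizons $n_i$ and summable levels $\alpha_i$. Start from an index large enough that $\sum_i\alpha_i\le\alpha/2$. For $n_i<t\le n_{i+1}$, let $B_t$ be the smaller of $\Gamma_t$, computed with $\delta=\alpha/2$, and the level-$\alpha_i$ boundary for horizon $n_{i+1}$. At earlier times use $\Gamma_t$. A union bound shows that $(B_t)$ is universal.

**(a)** Necessity, including the last assertion, follows from (F2) and Lemma 2.

Suppose the series converges. Replacing $\lambda_t$ by $\min\{\lambda_t,\sqrt{\log\log t}\}$ for large $t$ preserves convergence, because each new term belongs to one of two convergent series. Write $l_i=\lambda_{n_i}$ and set

$$n_{i+1}=\lceil n_i(1+l_i^{-2})\rceil,\qquad\alpha_i=4e^{6-2l_i^2}.$$

For large $i$,

$$\sum_{n_{i-1}<t\le n_i}\frac{\lambda_t^2}te^{-2\lambda_t^2}\ge\frac{(n_i-n_{i-1})\,l_{i-1}^2}{n_i}e^{-2l_i^2}\ge\tfrac12e^{-2l_i^2}.$$

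Hence $\sum_i\alpha_i<\infty$. The cap on $\lambda_t$ ensures $\alpha_i\ge1/n_{i+1}$, so we may use the boundary of Corollary 1. Since $n_{i+1}\le n_i(1+2l_i^{-2})$, its leading term satisfies

$$\sqrt{n_{i+1}(l_i^2-3)}\le\sqrt{n_i(l_i^2-1)}\le l_i\sqrt{n_i}-\frac{\sqrt{n_i}}{2l_i}.$$

On a regular path, the remaining terms are at most $n_i^{7/16+o(1)}$, which is eventually less than $\sqrt{n_i}/(2l_i)$. Thus $B_t\le\lambda_t\sqrt t$ for all large $t$.

**(b)** Use (3) with $n_i=\lceil e^{i/\log i}\rceil$ and $\alpha_i=1/(i\log^2i)$. Then $n_{i+1}/n_i\to1$ and $\log(1/\alpha_i)\sim\log\log n_i$.

Fix a regular path and put $n=n_{i+1}$. Given the Poisson total $k$, the variable $Z$ is a supremum as in (F4), with mean at most $C\sqrt k$ by (F3). By Section A.3, the covariance kernel of the indicators $\mathbf 1_{O(q(z))}$ under $Q_n$ converges uniformly to that of $\mathbb G$. So the supremum of the variances tends to $\sigma_Q^2$.

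Except with probability $e^{-\sqrt n/C}$, we have $k\le\sum_j\nu_j+n^{3/4}=(1+o(1))n$. Applying (F4) with $x=\log(8/\alpha_i)$ gives

$$\hat c_n(\alpha_i)\le(\sigma_Q+o(1))\sqrt{2n\log\log n}.$$

The remainder is $o(\sqrt n)$, which proves the upper bound.

Conversely, under i.i.d. sampling, apply the law of the iterated logarithm to each $\int M_t\,d\mu_k$. On the coverage event, it forces $\limsup_tB_t/\sqrt{2t\log\log t}\ge\sigma_Q$. ∎

### A.6 Proof of Proposition 2

Let $z_-$ and $z_+$ be the extreme points of $\mathcal Z$. Put $S_t=t\Delta\hat F_t$, which vanishes outside $[z_-,z_+)$. Fix $\epsilon\in(0,1)$ and let

$$Q_n=(1-\epsilon/\sqrt n)\,Q+(\epsilon/\sqrt n)\,\delta_{(z_+,z_-)}.$$

Under $Q_n$, the CDF difference equals $-\epsilon/\sqrt n$ on $[z_-,z_+)$.

Let $V'$ be an independent sample of size $n$ from $Q$, conditioned on its own partial sums satisfying $\max_{t\le n}\|S'_t\|\le\epsilon^2\sqrt n$. By (F3), the probability of this event is bounded away from zero for large $n$.

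Sample from $Q_n$ until the first time $\tau\ge\epsilon n$ with $\tau T(\hat F_\tau)>(c+\epsilon)\sqrt n$. Then continue with $V_1',V_2',\dots$ up to time $n$, and with a constant pair $(z_-,z_-)$ afterwards.

For each value of $V'$, this sequence satisfies (1). Indeed, on $[z_-,z_+)$ the first phase accumulates a drift of at most $-\epsilon^2\sqrt n$ by time $\tau$, and the second phase adds at most $\epsilon^2\sqrt n$. Averaging over $V'$ gives $\mathbb P(\varphi_n=1)\le\alpha$.

The averaged law has density at most a constant times $\prod_{s\le\tau\wedge n}(dQ_n/dQ)(W_s)$ with respect to $Q^n$. This density is bounded in $L^2$, so the law is contiguous to $Q^n$. On $\{\tau\le n\}$ we have $\sqrt n\,T(\hat F_n)>c$. The assumption on $\varphi_n$ therefore gives $\mathbb P(\tau\le n)\le\alpha+o(1)$.

The finite-dimensional functional central limit theorem under $Q_n$ now yields

$$\mathbb P\Big(\sup_{\epsilon\le r\le1}T(\mathbb K_r)>c+2\epsilon\Big)\le\alpha.$$

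Let $\epsilon\downarrow0$. ∎

### A.7 Proof of Proposition 3

*Validity.* Fix $j$, and let $\mu_s=\mathbb E[V_{u_j}(X_s,Y_s)-1\mid\mathcal F_{s-1}]$. Since $(1+\mu)e^{-\mu}\le1$, the product $\prod_{s\le t}V_{u_j}(X_s,Y_s)e^{-\mu_s}$ is a supermartingale. Under (1), $\sum_{s\le t}\mu_s\le0$, so this product dominates $\prod_{s\le t}V_{u_j}(X_s,Y_s)$. Mixing over $j$ proves validity.

*Lower bound.* For any $u$ and $\epsilon\in(0,1)$, the function $(1-\epsilon)u$ is a limit of functions $u_j\le1-\epsilon$, in probability under both marginals. Bounded convergence and concavity give

$$\sup_j\mathbb E_Q\log V_{u_j}\ge(1-\epsilon)\,\mathbb E_Q\log V_u.$$

The strong law then gives $\liminf_tt^{-1}\log E_t\ge K(Q)$.

*Upper bound.* By Helly's selection theorem and Fatou's lemma, some $V^*=V_{u^*}$ attains $K(Q)$. It is positive $Q$-almost surely. Differentiating along segments from $u^*$, with Fatou's lemma, gives $\mathbb E_Q[V_u/V^*]\le1$ for all $u$.

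Let $dP_0=dQ/V^*$ and $D_z(x,y)=\mathbf 1\{x\le z\}-\mathbf 1\{y\le z\}$. Taking $u=0$ shows that $P_0$ has mass $1-\eta$ for some $\eta\ge0$. Taking $u=\mathbf 1_{(z,\infty)}$ gives $\int D_z\,dP_0\le\eta$.

Choose $r$ so that the part of $P_0$ outside $(-r,r)^2$ has mass at most $\epsilon$. Let $P'$ be the image of that part under $(x,y)\mapsto(y,x)$, and put

$$P_1=P_0+P'+(\eta+\epsilon)\,\delta_{(r,-r)}.$$

For $-r\le z<r$, the atom ensures $\int D_z\,dP_1\le0$. For other $z$, the two mirrored parts cancel and the rest contributes zero. Thus $P_1\ge P_0$ is a multiple of a null law, with mass at most $1+2\epsilon$.

For any e-process $E'$ for the i.i.d. null, letting $\epsilon\downarrow0$ gives

$$\mathbb E_Q\Big[E'_t\Big/\prod_{s\le t}V^*(X_s,Y_s)\Big]=\int E_t'\,dP_0^{\otimes t}\le1.$$

Markov's inequality, Borel–Cantelli and the strong law give $\limsup_tt^{-1}\log E_t'\le K(Q)$ almost surely. This applies in particular to $E$. ∎
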